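\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\def\prob{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Z{{\mathbb Z}}
\def\reals{{\mathbb R}}
\def\V{{\mathbb V}}
\def\ind{{\mathbb I}}
\def\Var{{\rm Var}}
\def\KL{{\rm KL}}
\def\eps{\varepsilon}
\def\htheta{\hat{\theta}}
\def\bs{{\boldsymbol s}}
\def\ba{{\boldsymbol a}}
\def\btau{{\boldsymbol \tau}}
\def\bsigma{{\boldsymbol \sigma}}
\def\cA{{\cal A}}
\def\cH{{\cal H}}
\def\cV{{\cal V}}
\def\cK{{\cal K}}
\def\cL{{\cal L}}
\def\Zc{Z^{\rm cell}}
\def\NEXP{{\rm NEXP}}
\def\EXP{{\rm EXP}}
\def\BPEXP{{\rm BPEXP}}
\def\<{\langle}
\def\>{\rangle}

\title{The Computational Cost of a Single Sufficient Statistic:\\
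A Periodic Ising Model with an Intractable Free Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduction to sufficient statistics is known to make some estimation problems intractable. The
known examples have a growing number of parameters and a model that is part of the input. We show
that neither feature is needed. There is one fixed nearest-neighbor Ising model on $\Z^3$, with
periodic couplings, whose only unknown is a uniform magnetic field. From a configuration of $p$
spins the field can be estimated at rate $p^{-1/2}$ in linear time. The total magnetization is
sufficient and supports the same rate. Yet no polynomial-time estimator based on it attains any
polynomial rate, unless $\NEXP\subseteq\BPEXP$. Under an exponential time hypothesis, the best rate
of such estimators lies between two powers of $1/\log p$. We also prove that the infinite-volume free
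energy of this model, at its fixed positive temperature, cannot be computed to accuracy $\eps$ in
time polynomial in $1/\eps$, unless $\EXP=\NEXP$.
\end{abstract}

\section{Introduction}

A sufficient statistic keeps everything that the data say about a parameter, but it need not keep
it in a usable form. Montanari \cite{Mon15} and Bresler, Gamarnik and Shah \cite{BGS14} exhibited
graphical models whose parameters are easy to estimate from samples and NP-hard to recover from
the sufficient statistics. In these examples the statistician is handed an arbitrary graph, and
must estimate one parameter per vertex.

The traditional use of sufficiency is different. The model is fixed, it has a few parameters, and
only the amount of data grows. One may hope that data reduction is safe in this setting. It is
safe for independent observations from a fixed family on a finite set, since the likelihood is
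then explicit. This paper shows that it fails in the next simplest case, the lattice models of
spatial statistics \cite{Bes74}: \emph{in a fixed model with one parameter, reducing the data to the
sufficient statistic can turn a root-$p$ rate into a logarithmic one.}

We consider spins $\bs\in\{+1,-1\}^p$ on a discrete torus with $p$ sites, with distribution
\begin{align}
\prob_\theta(\bs)=\exp\Big\{\sum_{(i,j)}J_{ij}s_is_j+\theta\, T(\bs)-A(\theta)\Big\}\, ,
\qquad T(\bs)=\sum_{i=1}^p s_i\, .\label{eq:Model}
\end{align}
The first sum runs over pairs of nearest neighbors. The couplings $J_{ij}$ are known, periodic, and
independent of $p$. The field $\theta\in[0,1]$ is unknown, and $A(\theta)$ is the log-partition
function. We observe one configuration. The total magnetization $T$, an integer between $-p$ and
$p$, is sufficient.

For every such model, $\theta$ can be estimated with error $O(p^{-1/2})$ from $\bs$ in linear
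time, and also from $T$ if time is unlimited. We construct a three-dimensional model in which
one cannot have both economies. Under standard complexity assumptions, no polynomial-time
function of $T$ has error $O(p^{-\eps})$, for any $\eps>0$.

The construction has a consequence outside statistics. The free energy
$\varphi(\theta)=\lim_{p\to\infty}A(\theta)/p$ of a periodic model can always be computed to
accuracy $\eps$ in time exponential in a power of $1/\eps$. Time polynomial in $1/\eps$ has been
achieved for many particular models. We show that it cannot be achieved in general, unless
$\EXP=\NEXP$. The lower bounds of this kind that we know of all require zero temperature or hard
constraints (see Section \ref{sec:Discussion}).

\subsection{Why the known argument does not apply}

The proof in \cite{Mon15} uses an estimator as a gradient oracle, and thereby approximates the
partition function of a graph for which this task is hard. Three things go wrong for the model
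(\ref{eq:Model}).

First, there is no graph in which to write a hard instance. The whole input of the estimator has
$O(\log p)$ bits.

Second, no hardness result is available for the partition function. Translation-invariant systems
are usually made to compute by imposing tiling rules. With bounded couplings, every local pattern
occurs with positive density. Any rule is therefore broken in a constant fraction of the places
where it is imposed.

Third, a statistical estimator only has to be accurate at values of $T$ that are likely to be
observed. A reduction must find such values without being able to sample from the model.

\subsection{The construction in words}

Consider a stack of independent two-dimensional ferromagnets below the critical temperature. Each
sheet stores one bit, its phase, and all choices of these bits have the same free energy. Now
couple the sheets with a very small strength $\eta$. To first order in $\eta$, the free energy is
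the value of a \emph{zero-temperature} optimization problem over the stored bits. Thermal noise only
multiplies each bit by the spontaneous magnetization, which is known exactly and can be divided
out.

We use vertical sheets of three orientations. Seen from above they form three families of lines in
the plane. We show that a local cost on such lines can encode the problem of tiling a $W\times W$
square. The coefficients of the cost are polynomials in $\theta$, and the instance is selected by
the parameter itself, through $\theta^2\approx 1/W$.

It remains to produce all these interactions from a uniform field. We prove that this can always
be done. After summing over suitable auxiliary spins, a uniform field moves the effective
interaction along any prescribed polynomial curve that respects spin-flip symmetry, up to an error
of arbitrarily high order in $\theta$.

The hard part of the free energy is then tiny compared with an explicit smooth part. This resolves
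the third difficulty. When $\theta$ is drawn from a short interval, $T$ is almost uniform on a known
set of integers, whatever the answer to the tiling problem. The answer only changes which value of
$\theta$ goes with which value of $T$.

\subsection{Paper outline}

Section \ref{sec:Main} states the results, and derives them from two properties of the model.
Section \ref{sec:Example} constructs a model with these properties. Section \ref{sec:Discussion}
discusses earlier work and what remains open. The appendices contain the elementary upper bounds
and the proof of the lemma on auxiliary spins.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, and $e_1,e_2,e_3$ for the unit vectors of $\Z^3$. The indicator of an
event is $\ind(\,\cdot\,)$ and relative entropy is $\KL(\,\cdot\,\|\,\cdot\,)$. The letter $C$ and
the symbol $O(\,\cdot\,)$ denote constants that depend on the model, but not on $p$, $\theta$ or $W$.
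The symbol $o(\,\cdot\,)$ refers to $W\to\infty$, uniformly in the other variables. We have made no
effort to reduce the numerical exponents.

\section{Computational hardness of estimating one parameter}
\label{sec:Main}

A \emph{periodic Ising model} on $\Z^d$ consists of an integer $D$ and real couplings $J_{ij}$ on the
nearest-neighbor edges, invariant under translations by $D\Z^d$. Couplings may have either sign or
vanish. We require the numbers $e^{J_{ij}}$ to be algebraic, so that the model has a finite
description. For $L\ge 3$ we consider the distribution (\ref{eq:Model}) on the torus of side $DL$, so
that $p=(DL)^d$.

\begin{definition}\label{def:Estimator}
An estimator $\htheta$ \emph{attains the rate} $r(p)$ if there is a constant $C$ such that, for all
large $L$ and all $\theta\in[0,1]$,
\begin{align}
\prob_\theta\big(|\htheta-\theta|\le C\, r(p)\big)\ge \frac23\, .
\end{align}
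A \emph{polynomial estimator from the sufficient statistic} is a randomized algorithm that receives
only $L$ and $T$, and runs in time polynomial in $p$.
\end{definition}

We first record what is always possible. These facts are elementary and essentially classical. They
are proved in Appendix \ref{app:Simple}.

\begin{proposition}\label{prop:Simple}
For every periodic Ising model on $\Z^d$ and all $\theta\in[0,1]$, the following hold.
\begin{enumerate}
\item[{\sf Fact1.}] The limit $\varphi(\theta)=\lim_{L\to\infty}A(\theta)/p$ exists, and
$|A(\theta)/p-\varphi(\theta)|\le C/L$.
\item[{\sf Fact2.}] For $\eps\in(0,1]$,
$\;\prob_\theta\big(A'(\theta-\eps)<T<A'(\theta+\eps)\big)\ge 1-2e^{-p\eps^2/C}$.
\item[{\sf Fact3.}] The maximum likelihood estimator, a function of $T$, attains the rate $p^{-1/2}$.
\item[{\sf Fact4.}] An estimator that uses $\bs$ and $O(p)$ arithmetic operations attains the rate
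$p^{-1/2}$.
\item[{\sf Fact5.}] A polynomial estimator from the sufficient statistic attains the rate
$(\log p)^{-1/(2d)}$.
\end{enumerate}
\end{proposition}

Our source of hardness is a tiling problem. A \emph{tile system} consists of a finite set $\cA$, two
relations $\cH,\cV\subseteq\cA\times\cA$, and a tile $t_*\in\cA$. A tiling of the $W\times W$ square
places a tile at each position so that horizontally adjacent pairs (left, right) belong to $\cH$,
vertically adjacent pairs (below, above) belong to $\cV$, and the four corners carry $t_*$. We set
\begin{align}
\chi(W)=\begin{cases}0&\mbox{if the $W\times W$ square has a tiling,}\\ 1&\mbox{otherwise.}\end{cases}
\end{align}
Gottesman and Irani \cite[Theorem 2.2]{GI09} proved that there is a fixed tile system for which
deciding whether $\chi(W)=0$, given $W$ in binary, is $\NEXP$-complete. We fix such a system
throughout. Our main theorem is an unconditional reduction.

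\begin{theorem}\label{thm:Main}
There are a periodic Ising model on $\Z^3$ and a randomized algorithm with the following property.
Let $W$ be large enough, and let $L\ge W^{1200}$ be a multiple of $4W^2$. Suppose that, for this $L$,
a possibly randomized estimator $\htheta(T)$ satisfies
\begin{align}
\prob_\theta\big(|\htheta(T)-\theta|\le W^{-1200}\big)\ge\frac23\qquad\mbox{for all }\theta\in[0,1]\, .
\end{align}
Then the algorithm, given $W$, $L$ and one call to $\htheta$, returns $\chi(W)$ with probability at
least $0.6$. Apart from that call, it runs in time polynomial in $\log L$.
\end{theorem}

We draw consequences under two assumptions. Here $\BPEXP$ is the class of problems solvable with
bounded error by randomized algorithms in exponential time.
\begin{enumerate}
\item[{\sf H1.}] $\NEXP\not\subseteq\BPEXP$.
\item[{\sf H2.}] For some $\gamma>0$, no bounded-error randomized algorithm computes $\chi(W)$ in
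time $\exp(O(W^\gamma))$.
\end{enumerate}
The first is the exponential-time counterpart of the assumption ${\rm RP}\neq{\rm NP}$ made in
\cite{Mon15}. The second is stronger, and is analogous to the exponential time hypothesis. For
comparison, a row-by-row search computes $\chi(W)$ in time $\exp(O(W))$.

\begin{corollary}\label{coro:Rate}
Consider the model of Theorem \ref{thm:Main}. Under {\sf H1}, no polynomial estimator from the
sufficient statistic attains the rate $\exp\{-(\log p)^\eps\}$, for any $\eps>0$. In particular none
attains a rate $p^{-\eps}$. Under {\sf H2}, there is a constant $C_0$ such that none attains the rate
$(\log p)^{-C_0}$.
\end{corollary}
\begin{proof}
We may take $\eps$ and $\gamma$ rational and at most $1$. For the first claim, let $L=4W^2\, 2^n$ with
$n$ a large constant multiple of $(\log W)^{1/\eps}$, rounded up. Then $L\ge W^{1200}$, and the error
of the estimator is $O(W^{-1201})$. Theorem \ref{thm:Main} computes $\chi(W)$ in time
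$\exp(O((\log W)^{1/\eps}))$. This places a $\NEXP$-complete problem in $\BPEXP$. For the second
claim take $n=\lceil W^\gamma\rceil$ and $C_0=1201/\gamma$.
\end{proof}

Under {\sf H2} and in view of {\sf Fact5}, the number of spins needed for accuracy $\xi$ in polynomial
time is therefore $O(\xi^{-2})$ before reduction to $T$, and exponential in a power of $1/\xi$ after
it. The same model gives our second result.

\begin{theorem}\label{thm:FreeEnergy}
For the model of Theorem \ref{thm:Main}, the following problem is $\NEXP$-hard under polynomial-time
Turing reductions: given rational numbers $\theta\in[0,1]$ and $\eps>0$ in binary, compute
$\varphi(\theta)$ within $\eps$. In particular, unless $\EXP=\NEXP$, no algorithm does so in time
polynomial in $1/\eps$ and in the length of $\theta$.
\end{theorem}

\begin{remark}
The proof of Theorem \ref{thm:Main} is unchanged if $T$ is summed over several independent
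configurations: one multiplies $N$ and $A$ below by their number. Polynomially many samples therefore
do not help. For the same reason the results hold on $\Z^d$ for all $d\ge3$, with zero couplings in the
additional directions.
\end{remark}

\begin{remark}
The proof only uses the probability of success averaged over an interval of parameters of length
$W^{-32}$. By Markov's inequality, Corollary \ref{coro:Rate} also holds for the Bayes risk
$\int_0^1\E_\theta|\htheta-\theta|\,{\rm d}\theta$, with a larger $C_0$.
\end{remark}

Both theorems follow from the next proposition, which is proved in Section \ref{sec:Example}. From
now on
\begin{align}
K=1100\, ,\qquad N=L^3\, ,\qquad \theta_0=W^{-1/2}\, ,\qquad \zeta=W^{-32}\, .
\end{align}
The torus consists of $N$ cubes of side $D$. We write $T=\sum_vT_v$, where $T_v$ is the magnetization
of cube $v$.

\begin{proposition}\label{prop:Model}
There are a periodic Ising model on $\Z^3$ and a polynomial $c(\theta)$ with real algebraic
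coefficients and $c_2\equiv c''(0)>0$, such that the following hold.
\begin{enumerate}
\item[{\sf C1.}] There is a collection $\btau$ of spins given which the cubes are independent. Every
cube contains a spin outside $\btau$ all of whose couplings vanish. For all $\theta\in[0,1]$ and all
values of $\btau$,
\begin{align}
\big|\Var_\theta(T_v|\btau)-c''(\theta)\big|\le C\,\theta^{2K-2}\, .
\end{align}
\item[{\sf C2.}] If $W$ is large, $L\ge W^{1200}$ is a multiple of $4W^2$, and
$|\theta-\theta_0|\le3\zeta$, then
\begin{align}
\rho(\theta)\equiv\frac{A(\theta)-A(0)}{N}-c(\theta)=-\chi(W)\,\theta^{2K+60}+O(W^{-K-64})\, .
\label{eq:Rho}
\end{align}
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:FreeEnergy}]
Choose a rational $\theta$ with $O(\log W)$ bits and $|\theta-\theta_0|\le\zeta$. Letting $L\to\infty$
in Eq.~(\ref{eq:Rho}) gives
\begin{align}
D^3\big(\varphi(\theta)-\varphi(0)\big)-c(\theta)=-\chi(W)\,\theta^{2K+60}+O(W^{-K-64})\, .
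\end{align}
Since $\theta^{2K+60}=(1+o(1))W^{-K-30}$, two evaluations of $\varphi$ with $\eps=W^{-1200}$ determine
$\chi(W)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
Write $\chi=\chi(W)$, and let
\begin{align}
I=[\theta_0,\theta_0+\zeta]\, ,\qquad \Delta=(2K+60)\,\theta_0^{2K+59}=(2K+60)\,W^{-K-29.5}\, .
\end{align}
Let $\cK$ be the set of integers $k\equiv p \pmod 2$ between $Nc'(\theta_0)$ and $Nc'(\theta_0+\zeta)$.
It has $(1+o(1))Nc_2\zeta/2$ elements. The algorithm draws $k$ uniformly from $\cK$, and returns $1$ if
\begin{align}
c'\big(\htheta(k)\big)-\frac kN>\frac\Delta2\, ,\label{eq:Test}
\end{align}
and $0$ otherwise. Arithmetic with $O(\log L)$ bits of precision is enough for this. We first show that
the test is correct when $k$ is the magnetization of a true sample with $\theta\in I$. We then show that
a uniform element of $\cK$ has nearly the same law as such a magnetization.

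\vspace{0.2cm}

\noindent{\bf The test on a true sample.} By {\sf C1},
\begin{align}
A''(\theta)=\Var_\theta(T)\ge\E_\theta\Var_\theta(T|\btau)\ge N\big(c''(\theta)-C\theta^{2K-2}\big)\, .
\label{eq:Curvature}
\end{align}
Hence $\rho''\ge-CW^{1-K}$ within distance $3\zeta$ of $\theta_0$. For $|\theta-\theta_0|\le2\zeta$,
Taylor's formula gives
\begin{align}
\frac{\rho(\theta)-\rho(\theta-\zeta)}{\zeta}-CW^{1-K}\zeta\;\le\;\rho'(\theta)\;\le\;
\frac{\rho(\theta+\zeta)-\rho(\theta)}{\zeta}+CW^{1-K}\zeta\, .
\end{align}
By {\sf C2}, both difference quotients equal $-\chi\Delta(1+o(1))+O(W^{-K-32})$. Also
$W^{1-K}\zeta=W^{-K-31}=o(\Delta)$. Therefore
\begin{align}
\frac{A'(\theta)}{N}=c'(\theta)-\chi\Delta+o(\Delta)\qquad\mbox{for }|\theta-\theta_0|\le2\zeta\, .
\end{align}
Apply {\sf Fact2} with $\eps=W^{-1200}$. We have $\eps=o(\Delta)$ and $p\eps^2\ge W^{1200}$. Thus, for
every $\theta\in I$, with probability $1-o(1)$,
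\begin{align}
\frac TN=c'(\theta)-\chi\Delta+o(\Delta)\, .\label{eq:Typical}
\end{align}
If in addition $|\htheta(T)-\theta|\le W^{-1200}$, then $c'(\htheta(T))-T/N=\chi\Delta+o(\Delta)$. So the
test (\ref{eq:Test}), applied to $k=T$, returns $\chi$ with probability at least $2/3-o(1)$.

\vspace{0.2cm}

\noindent{\bf The law of the magnetization.} Let
$\Pi(k)=\zeta^{-1}\int_I\prob_\theta(T=k)\,{\rm d}\theta$ be the law of $T$ when $\theta$ is uniform
on $I$. It remains to prove that $\Pi$ is within total variation distance $o(1)$ of the uniform law
on $\cK$.

Fix $\theta\in I$ and condition on $\btau$. The $T_v$ are independent and bounded, with variance
$c_2+o(1)$. Hence, for $|\omega|\le N^{-1/3}$,
\begin{align}
\big|\E_\theta(e^{i\omega T}|\btau)\big|^2\le\big(1-(c_2-o(1))\,\omega^2+C\omega^4\big)^N
\le e^{-(1-o(1))Nc_2\omega^2}\, .
\end{align}
For $N^{-1/3}\le|\omega|\le\pi/2$, the uncoupled spins bound the same quantity by
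$(1-\sin^2\omega/\cosh^2\theta)^N\le\exp(-N^{1/3}/C)$. Since $T$ takes values in $p+2\Z$, Fourier
inversion gives, for all $k$,
\begin{align}
\prob_\theta(T=k)\le\max_{\btau}\frac1\pi\int_{-\pi/2}^{\pi/2}\big|\E_\theta(e^{i\omega T}|\btau)\big|
\,{\rm d}\omega\le(1+o(1))\sqrt{\frac{2}{\pi Nc_2}}\, .\label{eq:Local}
\end{align}

Now fix a possible value $k$ of $T$. As a function of $\theta$, $\log\prob_\theta(T=k)$ equals
$k\theta-A(\theta)$ plus a constant. By Eq.~(\ref{eq:Curvature}), its second derivative on $I$ is at
most $-(1-o(1))Nc_2$. If $\theta_k$ is its maximizer on $I$, then for $\theta\in I$
\begin{align}
\prob_\theta(T=k)\le\prob_{\theta_k}(T=k)\; e^{-(1-o(1))Nc_2(\theta-\theta_k)^2/2}\, .
\end{align}
Integrating and using Eq.~(\ref{eq:Local}), we obtain for every $k$
\begin{align}
\Pi(k)\le\frac{1+o(1)}{\zeta}\sqrt{\frac{2}{\pi Nc_2}}\sqrt{\frac{2\pi}{Nc_2}}=\frac{1+o(1)}{|\cK|}\, .
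\label{eq:Flat}
\end{align}
By Eq.~(\ref{eq:Typical}), $\Pi$ gives mass $1-o(1)$ to the integers within distance $2N\Delta$ of $\cK$.
Only $o(|\cK|)$ of them lie outside $\cK$, because $\Delta=o(\zeta)$. Thus Eq.~(\ref{eq:Flat}) implies
first that $\Pi(\cK)=1-o(1)$, and then that $\Pi$ is within $o(1)$ of the uniform law. The algorithm
succeeds with probability at least $2/3-o(1)$.
\end{proof}

\section{The model}
\label{sec:Example}

We prove Proposition \ref{prop:Model} in three steps. We define a zero-temperature problem whose value
reveals $\chi(W)$. We make that value appear in a free energy at positive temperature. Finally, we
bring the resulting system to the form (\ref{eq:Model}).

In the first two steps the parameter is $u=\theta^2$. We assume that $W$ is large and that
\begin{align}
|u-1/W|\le W^{-32}\, ,\label{eq:Urange}
\end{align}
which holds whenever $|\theta-\theta_0|\le3\zeta$.

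\subsection{Tilings from three families of lines}

A \emph{label} is an element $\lambda=(g,G,b,q,t)$ of
$\cL=\Z_4\times\Z_4\times\{0,1\}\times\{0,1\}\times\cA$. A sequence of labels is meant to list the
tiles $t$ of a square row by row, over and over. The counter $g$ advances at the start of each row,
and the counter $G$ at the start of each square. The bit $b$ marks the first row. The bit $q$ allows
the sequence to give up on the tiling, at a small cost.

A \emph{labeling} consists of three sequences $\lambda_i=(g_i,G_i,b_i,q_i,t_i):\Z\to\cL$, $i\in[3]$. To
a point $(x,y)\in\Z^2$ we associate the positions
\begin{align}
z_1=x\, ,\qquad z_2=y\, ,\qquad z_3=x+y\, .
\end{align}
The \emph{view} at $(x,y)$ is the list of six labels $(\lambda_i(z_i),\lambda_i(z_i-1))_{i\in[3]}$. A
position $z$ of sequence $i$ is a \emph{$g$-tick} if $g_i(z)\ne g_i(z-1)$, and a \emph{$G$-tick} if
$G_i(z)\ne G_i(z-1)$. It is a \emph{shift} if $b_i(z-1)=1$ and $b_i(z)=0$. The following rules depend
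only on the view. In them, $x$, $y$ and $x+y$ refer to sequences $1$, $2$ and $3$ respectively.
\begin{enumerate}
\item[{\sf R1.}] The differences $g_i(z_i)-g_i(z_i-1)$, $i\in[3]$, and $g_3(x+y)-g_1(x)-g_2(y)$ all
belong to $\{0,1\}\subset\Z_4$. The number of $g$-ticks among $x,y,x+y$ is not exactly two. The same
holds for $G$.
\item[{\sf R2.}] For each $i$: if $z_i$ is a $G$-tick, then it is a $g$-tick and $b_i(z_i)=1$; if it is
a $g$-tick but not a $G$-tick, then $b_i(z_i)=0$; if it is neither, then $b_i(z_i)=b_i(z_i-1)$.
\item[{\sf R3.}] We have $q_1(x)=q_1(x-1)$. If $y$ is a $G$-tick, then $b_3(x+y)=b_1(x)$ and
$t_3(x+y)=t_1(x)$.
\item[{\sf R4.}] If $q_1(x)=0$, then:
\begin{enumerate}
\item[(a)] $(t_1(x-1),t_1(x))\in\cH$, unless $x$ is a $g$-tick;
\item[(b)] $(t_1(x),t_3(x+y))\in\cV$, if $y$ is a shift and $b_3(x+y)=0$;
\item[(c)] $t_1(x)=t_*$, if $x$ is a $G$-tick, or if $y$ is a shift and $x+y$ is a $G$-tick;
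\item[(d)] $t_1(x-1)=t_*$, if $x$ is a $G$-tick or a shift.
\end{enumerate}
\end{enumerate}
Let $\xi_i$ and $\Xi_i$ be the indicators that $z_i$ is a $g$-tick and a $G$-tick, respectively. The
\emph{cost} of a view is
\begin{align}
f_u=\ind(\mbox{some rule fails})+u^{20}\Big[(\xi_1-u)(\xi_2-u)+(\Xi_1-u^2)(\Xi_2-u^2)\Big]
+u^{30}q_1(x)\, .\label{eq:Cost}
\end{align}

\begin{lemma}\label{lem:Lines}
Let $R=W^9$. Every labeling has average cost at least $\chi(W)u^{30}$ over $[R]^2$. There is a labeling
whose three sequences have period $4W^2$, and whose average cost over $[4W^2]^2$ is at most
$\chi(W)u^{30}+W^{-64}$.
\end{lemma}
\begin{proof}
For the second claim, take three equal sequences with
\begin{align}
g(z)=\lfloor z/W\rfloor \bmod 4\, ,\quad G(z)=\lfloor z/W^2\rfloor\bmod 4\, ,\quad
b(z)=\ind(z\bmod W^2<W)\, ,\quad q(z)=\chi(W)\, .
\end{align}
If a tiling exists, let $t(z)$ be its tile in column $z\bmod W$ and row $\lfloor z/W\rfloor\bmod W$.
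Otherwise let $t(z)=t_*$. The $g$-ticks are the multiples of $W$, the $G$-ticks are the multiples of
$W^2$, and the shifts are the positions congruent to $W$ modulo $W^2$. All the rules hold. The average
cost is $u^{20}[(W^{-1}-u)^2+(W^{-2}-u^2)^2]+\chi(W)u^{30}$, and the claim follows from
Eq.~(\ref{eq:Urange}).

Now consider any labeling. If a rule fails at some point of $[R]^2$, the average cost is at least
$W^{-18}-2u^{20}\ge u^{30}$. We may therefore assume that all rules hold on $[R]^2$.

\vspace{0.2cm}

\noindent{\bf The ticks are periodic.} Let $X,Y\subseteq[R]$ be the sets of $g$-ticks of sequences $1$
and $2$. By {\sf R1}, we can lift each $g_i$, on the relevant range, to an integer sequence $\hat g_i$
with increments in $\{0,1\}$. The function $\hat g_3(x+y)-\hat g_1(x)-\hat g_2(y)$ changes by at most
one between adjacent points of $[R]^2$. It is always congruent to $0$ or $1$ modulo $4$. Hence any two
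of its values differ by at most one. Comparing the points $(R,1)$ and $(1,R)$ gives
$\big||X|-|Y|\big|\le2$.

If $X$ or $Y$ has at most one element, then both have at most three, and we set $P=\infty$. Otherwise
let $x<x'$ be consecutive in $X$, and let $y<y'$ be consecutive in $Y$. Since there are never exactly
two ticks, $x+y$ is a tick of sequence $3$. The next tick of that sequence is $x'+y$, as we see by
varying the first coordinate. It is also $x+y'$, as we see by varying the second. Thus all gaps of $X$
and of $Y$ have one common length $P$.

Moreover, $X$ has no missing terms at its ends. If $x\in X$ and $x+P\le R$, then $(x+P)+y=x+y'$ is a
tick, so $x+P\in X$. If $x\in X$ and $x-P\ge1$, then $(x-P)+y'=x+y$ is a tick, so $x-P\in X$. Hence $X$
is the intersection of $[R]$ with a residue class modulo $P$, and so is $Y$. The same argument for $G$
gives a period $Q$, possibly infinite.

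\vspace{0.2cm}

\noindent{\bf The cost selects the periods.} The average of $(\xi_1-u)(\xi_2-u)$ is
$(|X|/R-u)(|Y|/R-u)$, and similarly for $G$. So the bracket in Eq.~(\ref{eq:Cost}) has average
\begin{align}
(1/P-u)^2+(1/Q-u^2)^2+O(1/R)\, .\label{eq:Bracket}
\end{align}
If $P\ne W$ then $|1/P-u|\ge W^{-2}/2$. If $Q\ne W^2$ then $|1/Q-u^2|\ge W^{-4}/2$. In either case the
average cost is at least $u^{20}W^{-8}/5\ge u^{30}$.

Suppose then that $P=W$ and $Q=W^2$. As $W^2$ divides $R$, the error term in Eq.~(\ref{eq:Bracket})
vanishes, and the bracket has nonnegative average. By {\sf R3}, $q_1$ is constant on $[R]$. If $q_1=1$
the average cost is at least $u^{30}$. If $q_1=0$ it is nonnegative, and we must show that $\chi(W)=0$.

\vspace{0.2cm}

\noindent{\bf Reading off a tiling.} Let $x_0,y_0\in[W^2]$ be $G$-ticks of sequences $1$ and $2$. By
{\sf R2}, the $g$-ticks of sequence $1$ are the positions congruent to $x_0$ modulo $W$, and
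$b_1(x_0+j)=\ind(j<W)$ for $0\le j<W^2$. The same holds for sequence $2$. In particular $x_0+W$ and
$y_0+W$ are shifts. For $0\le i,j<W$, put the tile $t_1(x_0+i+jW)$ in column $i$ and row $j$.

The horizontal constraints hold by {\sf R4}(a). Let $x=x_0+i+jW$ with $j\le W-2$. Rule {\sf R3} at
$(x+W,y_0)$ gives $b_3(x+y_0+W)=0$ and $t_3(x+y_0+W)=t_1(x+W)$. Rule {\sf R4}(b) at $(x,y_0+W)$ then
gives the vertical constraint $(t_1(x),t_1(x+W))\in\cV$.

The corners $x_0+W-1$ and $x_0+W^2-1$ carry $t_*$ by {\sf R4}(d), and the corner $x_0$ by {\sf R4}(c).
For the last corner apply {\sf R4}(c) at $(x_0+W^2-W,\,y_0+W)$. The sum of these coordinates is
$(x_0+W^2)+y_0$, which is a $G$-tick by {\sf R1}.
\end{proof}

We encode labels by spins. Fix $r$ and a surjection $\{+1,-1\}^r\to\cL$ that takes the same value at
opposite points. Then $f_u$ becomes a function on $\{+1,-1\}^{6r}$, and Lemma \ref{lem:Lines} holds for
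sequences with values in $\{+1,-1\}^r$. We identify $f_u$ with its multilinear extension to
$\reals^{6r}$. This is an even function, whose coefficients are polynomials in $u$ with rational
coefficients.

\subsection{From zero to positive temperature}

Let $\beta$ satisfy $\sinh2\beta=2$. The Ising ferromagnet on $\Z^2$ with coupling $\beta$ is in its
low-temperature phase. We use two published results about it.

The first is the Onsager--Yang formula \cite{Yan52,BGJS73}. The mean spin in the infinite-volume plus
state is
\begin{align}
m_*=\big(1-(\sinh2\beta)^{-4}\big)^{1/8}=(15/16)^{1/8}\, .
\end{align}
The second is \cite[Theorem 1.1]{CV12}, specialized to single spins and to the exponents $1/4$ and
$1/5$.

\begin{theorem}[Coquille, Velenik, 2012]\label{thm:CV}
There is a constant $C$ such that the following holds for all large $B$. For every boundary condition
on the box $\{-B,\dots,B\}^2$ there is $\alpha\in[-1,1]$ such that every spin within distance $B^{1/4}$
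of the center has mean within $CB^{-1/5}$ of $\alpha m_*$.
\end{theorem}

Let $\Lambda=(\Z/L\Z)^3$. At each vertex $v\in\Lambda$ place $3r$ spins $\sigma_{ij}(v)$, with $i\in[3]$
and $j\in[r]$. Join $\sigma_{ij}(v)$ with coupling $\beta$ to $\sigma_{ij}(v+e_3)$ and to
$\sigma_{ij}(v+d_i)$, where
\begin{align}
d_1=e_2\, ,\qquad d_2=e_1\, ,\qquad d_3=e_1-e_2\, .
\end{align}
Set $z_1(v)=v_1$, $z_2(v)=v_2$ and $z_3(v)=v_1+v_2$. The spins $\sigma_{ij}(v)$ with given $i$, $j$ and
$z_i(v)$ form a connected component, which we call a \emph{sheet}. It is an $L\times L$ square-lattice
torus, and it corresponds to bit $j$ of the label $\lambda_i(z_i(v))$. Let $\mu$ be the zero-field Gibbs
measure. Under $\mu$ the sheets are independent.

Writing $\bsigma_i=(\sigma_{ij})_{j\in[r]}$, define the view at $v$ and the rescaled cost by
\begin{align}
\bsigma[v]&=\big(\bsigma_1(v),\bsigma_1(v-e_1),\bsigma_2(v),\bsigma_2(v-e_2),\bsigma_3(v),
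\bsigma_3(v-e_1)\big)\, ,\\
F_u(\bsigma[v])&=f_u\big(\bsigma[v]/m_*\big)\, .
\end{align}
The $6r$ spins of a view lie in distinct sheets. Since $f_u$ is multilinear, every law under which the
sheets are independent satisfies
\begin{align}
\E\, F_u(\bsigma[v])=f_u\big(\E\,\bsigma[v]/m_*\big)\, .\label{eq:Multilinear}
\end{align}

\begin{lemma}\label{lem:Sheets}
Let $\eta=u^K$, and let $L\ge W^{1200}$ be a multiple of $4W^2$. Then
\begin{align}
\Psi\equiv\frac1N\log\E_\mu\exp\Big\{-\eta\sum_{v\in\Lambda}F_u(\bsigma[v])\Big\}
=-\eta\,\big(\chi(W)\,u^{30}+O(W^{-64})\big)\, .
\end{align}
\end{lemma}
\begin{proof}
Let $B=W^{320}$, so that $B^{-1/5}=W^{-64}$. By the Gibbs variational principle,
\begin{align}
N\Psi=\max_\nu\Big\{-\eta\sum_{v}\E_\nu F_u(\bsigma[v])-\KL(\nu\|\mu)\Big\}\, .\label{eq:Gibbs}
\end{align}

\noindent{\bf Lower bound.} The periodic labeling of Lemma \ref{lem:Lines} is well defined modulo $L$,
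and assigns a sign to every sheet. In each sheet, pin one row and one column to that sign. Let $\nu$ be
$\mu$ conditioned on this event. There are $O(L^2)$ pinned spins. Each takes its prescribed value with
probability at least $1/C$ given all other spins. So $\KL(\nu\|\mu)/N\le C/L=O(\eta W^{-64})$.

Under $\nu$ the sheets are independent, and each is a box with a constant boundary condition. Consider a
spin at distance more than $2B$ from the pinned spins, in a sheet of sign $+1$. Its mean is at least $m_*$
by the FKG inequality. It is at most $m_*+O(W^{-64})$ by Theorem \ref{thm:CV}, applied to the box around
it. Sheets of sign $-1$ are symmetric. Hence, by Eq.~(\ref{eq:Multilinear}), $\E_\nu F_u(\bsigma[v])$ is
within $O(W^{-64})$ of the cost of the labeling at $(v_1,v_2)$, for all but a fraction $O(B/L)$ of the
vertices. Substituting in Eq.~(\ref{eq:Gibbs}) gives the lower bound.

\vspace{0.2cm}

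\noindent{\bf Upper bound.} Let $\nu$ be the maximizer in Eq.~(\ref{eq:Gibbs}). Its density with respect
to $\mu$ is proportional to $\exp\{-\eta\sum_vF_u(\bsigma[v])\}$. It is therefore translation invariant,
and $\KL(\nu\|\mu)\le C\eta N$. We must show that $\E_\nu F_u\ge\chi(W)u^{30}-O(W^{-64})$.

Consider the window $\Omega=[R]^2\times\{0\}$, and the spins that occur in its views. In each sheet that
contains such spins, take the box of radius $B$ centered at one of them. The others are within distance
$2R\le B^{1/4}$ of the center. Let $S$ be the set of all spins in these boxes. It lies in a cube of side
$3B$. So we can find $n\ge N/(CB^3)$ translates $S_1,\dots,S_n$ that are disjoint and have no bonds between
them.

Let $\bsigma_{\rm out}$ denote the spins outside their union. Let $\nu_\ell$ and $\mu_\ell$ be the
conditional laws of the spins in $S_\ell$ given $\bsigma_{\rm out}$. Under $\mu$, the $n$ blocks are
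conditionally independent. The chain rule, and superadditivity of relative entropy with respect to a
product measure, give
\begin{align}
\sum_{\ell=1}^n\E_\nu\,\KL(\nu_\ell\|\mu_\ell)\le\KL(\nu\|\mu)\le C\eta N\, .
\end{align}
For some $\ell$, the corresponding term is at most $C\eta B^3=O(W^{-140})$. Let $\overline F$ be the average
of $F_u(\bsigma[v])$ over the corresponding translate of $\Omega$. It is a bounded function of the spins in
$S_\ell$. By translation invariance, followed by Pinsker's and Jensen's inequalities,
\begin{align}
\E_\nu F_u=\E_\nu\,\E_{\nu_\ell}\overline F\ge\E_\nu\,\E_{\mu_\ell}\overline F-O(W^{-70})\, .
\end{align}

Fix $\bsigma_{\rm out}$. Under $\mu_\ell$, the boxes in different sheets are independent ferromagnets with
some boundary conditions. Theorem \ref{thm:CV} assigns a number $\alpha\in[-1,1]$ to each of these sheets.
By Eq.~(\ref{eq:Multilinear}), $\E_{\mu_\ell}\overline F$ is within $O(W^{-64})$ of the window average of
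$f_u$, with each bit replaced by the number $\alpha$ of its sheet. This average is multilinear in these
numbers, so it is minimized when all of them are $\pm1$. It is then the average cost of a labeling over
$[R]^2$, which is at least $\chi(W)u^{30}$ by Lemma \ref{lem:Lines}.
\end{proof}

\subsection{Nearest-neighbor couplings and a uniform field}

A \emph{cell} is a cube $\{0,\dots,D\}^3$ with the following additional data. There are $m$ marked sites,
called \emph{terminals}, in the relative interior of each face, in the same positions on opposite faces.
There are couplings $J_{ij}$ on the edges, with $e^{J_{ij}}$ algebraic. They vanish on every edge that
touches the boundary, except possibly those that join a terminal to an interior site. For
$\btau\in\{+1,-1\}^{6m}$ let
\begin{align}
\Zc_\theta(\btau)=\sum_{\bs}\exp\Big\{\sum_{(i,j)}J_{ij}s_is_j+\theta\sum_{i\in\{0,\dots,D-1\}^3}s_i\Big\}\, .
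\end{align}
Here the terminals are fixed to $\btau$, and the sum is over the other spins of $\{0,\dots,D-1\}^3$.

Repeating a cell gives a periodic Ising model. On the torus, the cells are indexed by $v\in\Lambda$, and
each edge of $\Lambda$ carries the $m$ terminals shared by two cells. If $\btau[v]$ lists the terminals on
the six edges at $v$, then
\begin{align}
e^{A(\theta)}=\sum_{\btau}\prod_{v\in\Lambda}\Zc_\theta(\btau[v])\, .\label{eq:Glue}
\end{align}
Every cell has the symmetry $\Zc_{-\theta}(-\btau)=\Zc_\theta(\btau)$. The next lemma says that, up to a
scalar factor and to any finite order in $\theta$, this symmetry and positivity are the only constraints.
It is proved in Appendix \ref{app:Cell}.

\begin{lemma}\label{lem:Cell}
For $\btau\in\{+1,-1\}^{6m}$, let $w_\theta(\btau)$ be a polynomial in $\theta$ with real algebraic
coefficients. Assume that $w_0(\btau)>0$ and $w_{-\theta}(-\btau)=w_\theta(\btau)$ for all $\btau$. For every
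$M$ there are a cell, a constant $Z_*>0$, and a polynomial $c$ with real algebraic coefficients and $c(0)=0$,
such that for all $\btau$, as $\theta\to0$,
\begin{align}
\Zc_\theta(\btau)=Z_*\, w_\theta(\btau)\,\exp\big\{c(\theta)+O(\theta^M)\big\}\, .\label{eq:Cell}
\end{align}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:Model}]
We rewrite the coupled sheets so that the vertices of $\Lambda$ interact only through terminals. Let
$\kappa_a(s,s')=(1+ass')/2$. A bond of a sheet has weight proportional to $\kappa_{\tanh\beta}$, and
\begin{align}
\sum_{\tau=\pm1}\kappa_a(s,\tau)\,\kappa_{a'}(\tau,s')=\kappa_{aa'}(s,s')\, ,\qquad
\sum_{\tau=\pm1}\kappa_{1/2}(s,\tau)\cdot2\tau=s\, .\label{eq:Kernels}
\end{align}
We introduce terminals, and assign factors to vertices, in the following translation-invariant way.
\begin{itemize}
\item A bond along an edge of $\Lambda$ is subdivided by a terminal on that edge. Each of its two endpoints
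receives one factor $\kappa_a$, with $a^2=\tanh\beta$.
\item A bond from $v$ to $v+e_1-e_2$ is routed through $v+e_1$, and is subdivided by one terminal on each
of the two edges. Each of the three vertices receives one factor $\kappa_a$, with $a^3=\tanh\beta$.
\item For each spin $\sigma$ of the view $\bsigma[v]$ that sits at a neighbor $v'$ of $v$, we put a new
terminal $\tau$ on the edge $\{v,v'\}$. The vertex $v'$ receives the factor $\kappa_{1/2}(\sigma,\tau)$.
\item The vertex $v$ receives the factor $1-\theta^{2K}F_{\theta^2}(\bsigma[v])$, in which each such
$\sigma$ is replaced by the corresponding $2\tau$.
\end{itemize}
We add unused terminals so that every edge has the same number $m$. Let $w_\theta(\btau[v])$ be the product
of the factors assigned to $v$, summed over the $3r$ spins $\sigma_{ij}(v)$.

This is a polynomial in $\theta$. Its coefficients are algebraic, because $m_*$ and
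$\tanh\beta=(\sqrt5-1)/2$ are. We have $w_0>0$ and $w_\theta=w_0+O(\theta^{2K})$. It is even in $\theta$,
and it is even in $\btau$ because $F_u$ is even. Summing over the terminals, with Eq.~(\ref{eq:Kernels}) and
the multilinearity of $F_u$, gives
\begin{align}
\frac{\sum_{\btau}\prod_vw_\theta(\btau[v])}{\sum_{\btau}\prod_vw_0(\btau[v])}
=\E_\mu\prod_{v\in\Lambda}\Big(1-\theta^{2K}F_{\theta^2}(\bsigma[v])\Big)\, .\label{eq:Vertex}
\end{align}
Apply Lemma \ref{lem:Cell} with $M=4K$. Our model is the periodic repetition of the resulting cell. It
depends on the tile system, but not on $W$ or $L$.

\vspace{0.2cm}

Consider {\sf C1}. Given all the terminals, the cubes are independent. The corner site of each cube has no
nonzero coupling. We have $\Var_\theta(T_v|\btau)=\partial_\theta^2\log\Zc_\theta(\btau[v])$. The function
$\log\Zc_\theta(\btau[v])-\log\Zc_0(\btau[v])-c(\theta)$ is analytic on $\reals$. By Eq.~(\ref{eq:Cell}) it
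vanishes to order $2K$ at $\theta=0$. So its second derivative is $O(\theta^{2K-2})$ on $[0,1]$, as required.
In particular $c''(0)=\Var_0(T_v|\btau)\ge1$, because of the corner spin.

\vspace{0.2cm}

Consider {\sf C2}. We have $\log(1-\theta^{2K}F_{\theta^2})=-\theta^{2K}F_{\theta^2}+O(\theta^{4K})$.
Eqs.~(\ref{eq:Glue}), (\ref{eq:Cell}) and (\ref{eq:Vertex}) therefore give $\rho(\theta)=\Psi+O(\theta^{4K})$,
with $u=\theta^2$. Since $\theta^{4K}=O(W^{-2K})$, Eq.~(\ref{eq:Rho}) follows from Lemma \ref{lem:Sheets}.
\end{proof}

\section{Discussion and related literature}
\label{sec:Discussion}

The use of an exponential-time assumption is natural for this problem. The statistic $T$ takes $p+1$ values,
so for each $L$ the maximum likelihood estimator can be stored in a table of size $O(p\log p)$. A reduction
from an NP-complete problem, with $p$ polynomial in the size of the instance, would imply
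${\rm NP}\subseteq{\rm P/poly}$. What we prove is that the table is hard to produce. Some assumption is also
needed. If ${\rm P}={\rm NP}$, then approximate counting \cite{Sto83} evaluates the likelihood in polynomial
time.

The closest statistical results are those of Montanari \cite{Mon15} and of Bresler, Gamarnik and Shah
\cite{BGS14}. Related reductions between counting and maximum entropy are in \cite{SV14,RK13}, and an
example with continuous variables is in \cite{PRS23}. All of these concern a growing number of parameters.
So does recent work on higher moments as a substitute for sufficient statistics \cite{JSV26}, and on learning
to sample from Ising models \cite{RV26}. On the positive side, estimators for lattice models that avoid the
partition function go back to Besag \cite{Bes74}. The one in {\sf Fact4} is a version of his coding method.
Comets \cite{Com92} proved that both likelihood and pseudo-likelihood estimators remain consistent in the
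presence of phase transitions.

Hardness of Ising models with arbitrary couplings or graphs is classical \cite{Bar82,SS12}, but it says
nothing about any one periodic model. For translation-invariant systems, Gottesman and Irani \cite{GI09}
introduced the hardness results on which we rely. Watson and Cubitt \cite{WC22} and Aharonov and Irani
\cite{AI22} showed that the ground state energy density of a fixed Hamiltonian is hard to compute. Hochman and
Meyerovitch \cite{HM10} showed that the entropy of a system with hard constraints can be uncomputable. These
are the results closest to Theorem \ref{thm:FreeEnergy}. They concern single numbers, whereas ours concerns a
function of the field. They rely on the absence of thermal defects, whereas in the model (\ref{eq:Model}) every
spin has conditional probabilities bounded away from $0$ and $1$.

At positive temperature the literature has concentrated on algorithms. For general translation-invariant
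interactions, time $\exp(O(\eps^{-d}))$ suffices \cite{HP24}. Time polynomial in $1/\eps$ is known for
ferromagnets \cite{JS93}, under spatial mixing conditions \cite{GK09,MP15}, and for several planar models
beyond uniqueness \cite{ABMP16}. Theorem \ref{thm:FreeEnergy} shows that some such restriction is necessary,
unless $\EXP=\NEXP$.

Two ingredients of the construction have precedents. Storing each bit of a computation in the phase of a
two-dimensional sheet is the idea behind the reliable cellular automaton of G\'acs and Reif \cite{GR88}. It
also appears in Taati's work on quasicrystals at positive temperature in four dimensions. Representing a
many-body interaction by pairwise interactions with hidden spins is well known \cite{You96,DC16}. Lemma
\ref{lem:Cell} extends this from a single interaction to a curve of interactions, under a field that acts on
the hidden spins as well.

Our result has limitations. The period $D$ is enormous, the couplings are finely tuned, and many of them are
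zero. The hard values of $\theta$ approach the zero-field phase transition as $p$ grows, so we bound uniform and
Bayes rates, and not the rate at one fixed $\theta$. The two powers of $\log p$ in {\sf Fact5} and Corollary
\ref{coro:Rate} are far apart. Finally, dimension two remains open. In dimension one, transfer matrices give the
maximum likelihood estimator in polynomial time. In dimension two our sheets would become chains, which cannot
store a bit.

\appendix

\section{Simple properties of periodic Ising models}
\label{app:Simple}

We prove Proposition \ref{prop:Simple}. Let $U$ be a set of at least $p/(2d+1)$ pairwise non-adjacent sites,
chosen greedily, and let $H_i=\sum_jJ_{ij}s_j$. Given the spins outside $U$, the spins in $U$ are independent,
with
\begin{align}
\prob_\theta(s_i=\pm1\,|\,\bs_{U^c})=\frac{e^{\pm(\theta+H_i)}}{2\cosh(\theta+H_i)}\, .\label{eq:Conditional}
\end{align}
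Since $|H_i|\le C$, it follows that
\begin{align}
A''(\theta)\ge\E_\theta\Var_\theta(T|\bs_{U^c})\ge p/C\qquad\mbox{for }\theta\in[-1,2]\, .\label{eq:Convex}
\end{align}

\noindent{\sf Fact1.} Write $\varphi_L$ for $A/p$ on the torus of side $DL$. The torus of side $DL\ell$ becomes
$\ell^d$ disjoint tori of side $DL$ after changing a fraction $O(1/L)$ of its bonds. So
$|\varphi_{L\ell}-\varphi_L|\le C/L$. By symmetry, $|\varphi_L-\varphi_\ell|\le C/L+C/\ell$, and the claim
follows.

\vspace{0.2cm}

\noindent{\sf Fact2.} By Markov's inequality for $e^{\eps T}$ and Eq.~(\ref{eq:Convex}),
\begin{align}
\prob_\theta\big(T\ge A'(\theta+\eps)\big)\le\exp\big\{A(\theta+\eps)-A(\theta)-\eps A'(\theta+\eps)\big\}
\le e^{-p\eps^2/C}\, .
\end{align}
The lower tail is bounded in the same way.

\vspace{0.2cm}

\noindent{\sf Fact3.} On the event in {\sf Fact2}, the maximizer over $[0,1]$ of the concave function
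$\vartheta\mapsto\vartheta T-A(\vartheta)$ is within $\eps$ of $\theta$.

\vspace{0.2cm}

\noindent{\sf Fact4.} Let $N_\pm=\sum_{i\in U}\ind(s_i=\pm1)\,e^{\mp H_i}$. Given $\bs_{U^c}$, these sums have
variance $O(p)$. By Eq.~(\ref{eq:Conditional}), their means are of order $p$ and have ratio $e^{2\theta}$. By
Chebyshev's inequality, $\htheta=\frac12\log(N_+/N_-)$ attains the rate $p^{-1/2}$.

\vspace{0.2cm}

\noindent{\sf Fact5.} Let $\ell=\lfloor(\log p)^{1/d}\rfloor$. We can compute $\varphi_\ell$ by enumeration, in
time polynomial in $p$. Let $\htheta$ maximize $\vartheta T/p-\varphi_\ell(\vartheta)$, to accuracy $1/\ell$, over
a grid of mesh $1/\ell$ in $[0,1]$. By {\sf Fact1}, $\htheta$ maximizes $\vartheta T/p-\varphi_L(\vartheta)$ over
$[0,1]$ up to an error $C/\ell$. By Eq.~(\ref{eq:Convex}), it is within $C\ell^{-1/2}$ of the maximum likelihood
estimator.

\section{Proof of Lemma \ref{lem:Cell}}
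\label{app:Cell}

Consider the functions $\Phi_\theta(\btau)=\sum_{j<M}\theta^j\Phi^{(j)}(\btau)$ that satisfy
$\Phi_{-\theta}(-\btau)=\Phi_\theta(\btau)$. Let $\V$ be the quotient of this finite-dimensional space by the
functions that do not depend on $\btau$. If $\Phi_\theta(\btau)$ is analytic near $\theta=0$ and has the same
symmetry, we write $[\Phi]\in\V$ for the class of its Taylor polynomial. Our goal is a cell with
$[\log\Zc]=[\log w]$.

\vspace{0.2cm}

\noindent{\bf Hidden spins.} Consider a spin in the field $\theta$, joined to the terminals with couplings
$\ba\in\reals^{6m}$. Summing over it contributes
\begin{align}
\psi(\ba)=\big[\log\cosh(\theta+\<\ba,\btau\>)\big]\in\V\, .
\end{align}

We claim that these vectors span $\V$. By the symmetry, a linear functional on $\V$ can be written as
$\Phi\mapsto\sum_{\btau:\,\tau_1=1}\sum_{j<M}j!\,\lambda_{\btau,j}\Phi^{(j)}(\btau)$. Suppose that it vanishes on
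every $\psi(\ba)$. Take $\ba=x\,(1,2^{-1},2^{-2},\dots)$ with $x\in\reals$. For $\tau_1=1$ we then have
$\<\ba,\btau\>=x\,\omega_{\btau}$, where the numbers $\omega_{\btau}$ are positive and distinct. Differentiating in
$x$ gives
\begin{align}
\sum_{\btau:\,\tau_1=1}\;\sum_{j<M}\lambda_{\btau,j}\,\omega_{\btau}\,\tanh^{(j)}(x\,\omega_{\btau})=0\, .
\end{align}
This extends to an identity of meromorphic functions of $x$. Suppose that some coefficient is nonzero. Among the
nonzero $\lambda_{\btau,j}$ choose $\omega_{\btau}$ largest, and then $j$ largest. That term has a pole of order
$j+1$ at $x=i\pi/(2\omega_{\btau})$. The terms with the same $\btau$ have poles of lower order there, and the others
are regular. This contradiction proves the claim.

Since $\psi(0)=0$, a functional that annihilates all directional derivatives of $\psi$ annihilates $\psi$. So these
derivatives, taken at all points, span $\V$ as well. We can therefore choose points
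$\ba^1,\dots,\ba^{n_0}$ at which the map $(\ba^1,\dots,\ba^{n_0})\mapsto\sum_\ell\psi(\ba^\ell)$ has a surjective
derivative. In particular, the set of finite sums of vectors $\psi(\ba)$ has nonempty interior.

This set is a group. Indeed, the sum of $\log\cosh(\theta+\<\ba,\btau\>)$ over all $2^{6m}$ sign changes of the
coordinates of $\ba$ does not depend on $\btau$. Hence $-\psi(\ba)$ is the sum of the other $2^{6m}-1$ terms. A
subgroup of $\V$ with nonempty interior is all of $\V$.

Let $\Sigma(\btau)$ be the sum of the $3m$ terminal spins that lie in $\{0,\dots,D-1\}^3$. By the above, we can
append further points to $\ba^1,\dots,\ba^{n_0}$ so that
\begin{align}
[\theta\,\Sigma]+\sum_{\ell=1}^n\psi(\ba^\ell)=[\log w]\, .\label{eq:Ideal}
\end{align}
The derivative of the left side with respect to $(\ba^1,\dots,\ba^n)$ is still surjective at this point.

\vspace{0.2cm}

\noindent{\bf Embedding in the cubic lattice.} We represent every hidden spin and every terminal by a lattice path.
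In the middle of a large cube, place $n$ parallel horizontal segments at one height, one for each hidden spin. One
unit higher, place $6m$ horizontal segments in the perpendicular direction, one for each terminal, each passing over
all the lower ones. Every lower segment is then joined to every upper segment by one vertical edge.

If the segments are well spaced and $D$ is large, we can prolong one end of each upper segment through the interior
of the cube until it reaches its terminal, keeping all the paths disjoint. By adding a site at a free end when
necessary, we make the number of sites of each path odd. On each path choose signs $\epsilon_i\in\{+1,-1\}$ that sum
to $1$, with $\epsilon_i=+1$ at the terminal if there is one.

Give each edge $(i,j)$ of a path the coupling $J\epsilon_i\epsilon_j$, with $J>0$. Give the vertical edge $(i,j)$
between the path of hidden spin $\ell$ and the path of terminal $k$ the coupling $a^\ell_k\epsilon_i\epsilon_j$. Set all
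other couplings to zero. If the paths have $n_1$ edges in total, then $e^{-Jn_1}\Zc_\theta(\btau)$ is a polynomial in
$y=e^{-2J}$.

Its value at $y=0$ is the sum over configurations in which $\epsilon_is_i$ is constant along each path. The path of a
hidden spin then acts as a single spin, and has total magnetization equal to that spin. The path of terminal $k$ has
total magnetization $\tau_k$. It contributes $\theta\tau_k$ to the exponent if the terminal lies in
$\{0,\dots,D-1\}^3$, and $0$ otherwise. So the value at $y=0$ is
\begin{align}
(2\cosh\theta)^{n_2}\; e^{\theta\Sigma(\btau)}\prod_{\ell=1}^n2\cosh\big(\theta+\<\ba^\ell,\btau\>\big)\, ,
\end{align}
where $n_2$ is the number of unused sites of $\{0,\dots,D-1\}^3$.

It follows that $[\log\Zc]$ extends to a smooth function of $(\ba^1,\dots,\ba^n,y)$ near $y=0$. At $y=0$ it equals the
left side of Eq.~(\ref{eq:Ideal}). By the implicit function theorem, for small $y>0$ we can adjust the $\ba^\ell$ so
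that $[\log\Zc]=[\log w]$ holds exactly. All the couplings are then finite.

\vspace{0.2cm}

\noindent{\bf Algebraic couplings.} The equality $[\log\Zc]=[\log w]$ says that
\begin{align}
\Zc_\theta(\btau)\,w_\theta(\btau')-\Zc_\theta(\btau')\,w_\theta(\btau)=O(\theta^M)\qquad\mbox{for all }\btau,\btau'\, .
\end{align}
After clearing denominators, this is a finite system of polynomial equations with real algebraic coefficients. Its
unknowns are the numbers $e^{J_{ij}}$ on the edges that we used. It has a positive real solution. The real algebraic
numbers form a real closed field, so by Tarski's transfer principle it has a positive algebraic solution.

For that solution, the Taylor coefficients of order less than $M$ of $\log(\Zc_\theta(\btau)/w_\theta(\btau))$ do not
depend on $\btau$. Those of positive order are algebraic, and define $c(\theta)$. The constant term defines $\log Z_*$.
This proves Eq.~(\ref{eq:Cell}). \qed

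\end{document}
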